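# Deliberate Idleness in Nonpreemptive Scheduling of Exponential Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonpreemptive scheduling of independent exponential jobs on $m$ identical machines, with the objective of minimizing the expected total weighted completion time. All jobs are present at time zero, and their rates are known. Optimal policies may idle deliberately under general processing-time distributions, but it has been open whether this is ever necessary for exponential jobs. We show that it is. For every $r\ge0$ and every sufficiently large $m$, we construct an instance in which every optimal policy leaves more than $r$ machines idle from time zero until the first completion, although jobs are waiting. The construction has two tied plans with no job type in common, and the order in which short running jobs complete decides which plan is better. A workload identity gives a lower bound over all adaptive policies that is accurate enough to identify both plans. We also prove that idling is strictly suboptimal whenever at most two jobs are running. Hence every optimal policy is work-conserving when $m\le3$.

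## 1 Introduction

Minimizing the expected total weighted completion time on identical machines is a basic problem of stochastic scheduling. Exponential processing times are its classical special case. With equal weights, it is optimal to start a job with the shortest expected processing time whenever a machine is free (Weiss and Pinedo, 1980; Bruno et al., 1981). With arbitrary weights, no comparable description of an optimal policy is known.

Möhring et al. (1985) prove that, for exponential jobs, some optimal policy depends only on the sets of completed and running jobs. Such a policy may still leave a machine idle while jobs wait. Uetz (2003) shows that this *deliberate idleness* can be necessary under general distributions. Jagtenberg (2011) asks whether it is ever needed for exponential jobs, rules it out in some special cases, and leaves the general question open. More recently, Antoniadis et al. (2025) rule it out for Bernoulli jobs and note that the conditions under which a non-idling policy is optimal are not known in general.

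We resolve the exponential case, motivated by an observation of Choi, Bae, and Lee (2026), who study a nonpreemptive single-server queue with geometric service and random arrivals. They show that memoryless service does not make a start harmless: the best action can reverse between scenarios, and waiting for an arrival can beat committing the server. They also analyze the system without describing its optimal policy, by using a workload whose evolution does not depend on the service order. Our problem has no job arrivals, so we create the reversal through the release of machines. We then use a classical workload identity to price the jobs that a policy postpones. Table 1 lists the results.

**Table 1.** Deliberate idleness for independent jobs that are all available at time zero.

| Setting | Is idling needed? | Note |
|---|---|---|
| General distributions, arbitrary weights | Yes, on some instances | Uetz (2003) |
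| Exponential, equal weights | No | Weiss and Pinedo (1980); Bruno et al. (1981) |
| Exponential, arbitrary weights, $m\le3$ | No | Theorem 1 |
| Exponential, arbitrary weights, $m\ge m_0(r)$ | Yes, more than $r$ machines on some instances | Theorem 2 |

**Few running jobs: Optimality of work conservation.** Theorem 1 shows that, on any number of machines, an optimal policy can idle deliberately only while at least three jobs are running.

**Many machines: Necessity of idling.** Theorem 2 answers the open question. It also shows that no fixed allowance of idle machines suffices for optimality. The instances have at most seven distinct rates. The number $m_0(r)$ is very large, and we do not try to optimize it.

## 2 Problem Setting

There are $m$ identical machines and finitely many jobs. Job $j$ has weight $w_j>0$ and an independent processing time $P_j\sim\operatorname{Exp}(\mu_j)$ with mean $p_j=1/\mu_j$. A started job keeps its machine until it completes. Policies are nonanticipating, may randomize, and may start jobs at any time. Let $T_j$ be the start time of job $j$. The expected total weighted completion time differs by a constant from the *cost* $\mathbb E\sum_jw_jT_j$, which we minimize.

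A policy is *$r$-work-conserving* ($r$-WC) if at most $r$ machines are idle whenever a job is waiting. The case $r=0$ is the work-conserving setting, and $r=m$ is the unrestricted *idling-allowed* (IA) setting.

A state is a pair $s=(R,U)$ of running and waiting jobs. We write $s+S$ for the state after starting $S\subseteq U$, where $|R|+|S|\le m$, and $s-i$ for the state after $i\in R$ completes. When a process begins in state $s$, we put $T_i=0$ for $i\in R$. We write $w(U)=\sum_{j\in U}w_j$ and $\mu(R)=\sum_{i\in R}\mu_i$.

A *move* at $s$ is a set $S\subseteq U$ such that $1\le|R|+|S|\le m$ and either $S=U$ or $|R|+|S|\ge m-r$. The Bellman recursion sets $V=I=0$ when no job waits, and otherwise

$$
V(s)=\min_{S\text{ a move}}I(s+S),\qquad
I(s)=\frac{w(U)+\sum_{i\in R}\mu_iV(s-i)}{\mu(R)}. \tag{1}
$$

Thus $I(s)$ is the value of waiting for the next completion. Lemma 2 in Appendix C verifies that $V$ is the optimal $r$-WC cost. We write $V_r$ or $V_{\rm IA}$ when the class needs to be specified. For every state, define

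$$
D_i(s)=\mu_i\bigl(V(s)-V(s-i)\bigr),\qquad
h(s)=w(U)-\sum_{i\in R}D_i(s). \tag{2}
$$

We call $h$ the *slack*. It equals $\mu(R)(I(s)-V(s))$ when $\mu(R)>0$. The recursion gives three facts that we use throughout.

- $V(s)\le V(s+S)$ whenever $s+S$ is defined.
- A move $S$ is optimal if and only if $V(s+S)=V(s)$ and $h(s+S)=0$.
- If $h(s)<0$, then waiting for one completion and continuing optimally beats every $r$-WC policy. Hence $V_{\rm IA}(s)<V_r(s)$.

During the construction we allow fewer than $m-r$ jobs to have rate zero, so that they never complete. All denominators needed to compute $V_r$ remain positive. Therefore $V_r$ and $h$ are continuous in the rates at such instances.

## 3 Main Difficulties and New Techniques

### 3.1 Difficulties of the setting without arrivals

Elapsed time reveals nothing about an exponential job, so the only information to wait for is which job completes next. Let $S$ be an optimal move at $s=(R,U)$. Subtracting $h(s+S)=0$ from (2) gives

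$$
h(s)=\sum_{j\in S}\bigl(w_j+D_j(s+S)\bigr)-\sum_{i\in R}\mu_i\bigl(V(s-i+S)-V(s-i)\bigr). \tag{3}
$$

The first sum is the cost per unit time of delaying $S$. The second sum has nonnegative terms and is the rate at which completions make the scheduler regret having started $S$.

Idling helps only if the second sum exceeds the first for every optimal move. A tie between two plans is not enough, since a job common to both can be started without regret. We need two tied plans that share no job type, admit no equally good mixture, and react very differently to delays of the machines.

### 3.2 Workload-based pricing of postponed jobs

To certify such a tie, we need a nearly exact lower bound over all adaptive policies. For a set $A$ of jobs, let the *workload* $W_A(t)$ be the sum of the means of its unfinished jobs. Let $k_A(t)$ be the number of its running jobs. The workload has drift $-k_A(t)$, whichever jobs are selected.

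**Lemma 1.** *Fix an initial state, a policy of finite cost, and an integer $N\ge1$. Let $A$ be a set of at least $N-1$ unfinished jobs whose means are finite and at least $p_0>0$. Then*

$$
\mathbb E\sum_{j\in A}p_jT_j=\frac{W_A(0)^2}{2N}-\Bigl(1-\frac1{2N}\Bigr)\sum_{j\in A}p_j^2+\mathbb E\int_0^\infty W_A(t)\Bigl(1-\frac{k_A(t)}N\Bigr)dt, \tag{4}
$$

*and*

$$
\mathbb E\int_0^\infty W_A(t)\Bigl(1-\frac{k_A(t)}N\Bigr)^+dt\ge\frac{(N-1)p_0^2}{2}. \tag{5}
$$

The proof is in Appendix C. Identity (4) is a form of classical parallel-machine identities (Eastman et al., 1964; Weiss, 1990; Möhring et al., 1999). We arrange for (5) to be tight up to a negligible error. The optimal cost of the postponed jobs then becomes an explicit quadratic function of their numbers.

## 4 Few Running Jobs: Optimality of Work Conservation

**Theorem 1.** *Consider the IA setting with positive rates. If $s=(R,U)$ has a free machine and a waiting job, then $D_i(s)<w(U)/2$ for every $i\in R$. Consequently, an optimal policy spends zero time in such states with $|R|\le2$. In particular, every optimal policy is work-conserving when $m\le3$.*

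**Sketch of Proof.** The state $s-i$ has at least two free machines. If its optimal move fills all of them, one of the started jobs accounts for at most half of the waiting weight. In state $s$ we postpone that job and compare the two Bellman equations by induction. Appendix D gives the details.

## 5 Many Machines: Necessity of Idling

### 5.1 A base instance with two incompatible plans

Fix $r$ and let $n$ be a large integer. Put

$$
N=2^n,\quad L=n^{10},\quad M=n^{12}N,\quad f=n^{13},\quad g=2f-3,\quad m=2N+g,
$$

$$
\epsilon=n^{-6},\qquad t^*=\frac{2+\epsilon}{1+\epsilon}\ln2,\qquad \ell^*=\lfloor2Ne^{-t^*/L}\rfloor .
$$

The *base state* $s_0$ has $g$ free machines and the following jobs. The positive parameters $v,\eta,\xi$ are chosen later.

| Type | Number | Mean | Weight | Status |
|---|---|---|---|---|
| clock | $2N$ | $L$ | arbitrary | running |
| $x$ | $1$ | $p_x=n^8$ | $(1+\eta)p_x+\xi$ | waiting |
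| $a$ | $M$ | $p_a=2+\epsilon$ | $(1+\eta)p_a$ | waiting |
| $b$ | $M$ | $p_b=1$ | $1$ | waiting |
| heavy sink | $m-\ell^*$ | $\infty$ | $v+\frac12$ | waiting |
| light sink | $\ell^*-N$ | $\infty$ | $v$ | waiting |

Jobs of types $x,a,b$ are called *regular*. Sinks have rate zero, so exactly $N$ machines remain usable once all sinks have started. We identify sets of jobs that have the same number of each type. The two plans are

$$
X=\{x\}\cup\{g-1\text{ jobs of type }b\},\qquad
Y=\{f\text{ jobs of type }a\}\cup\{f-3\text{ heavy sinks}\}.
$$

Both fill the $g$ free machines, and they have no type in common.

**Proposition 1.** *There is an absolute constant $c$ such that, for each $r$ and all sufficiently large $n$, one can choose $v=(3+o(1))n^{12}$ and $\eta,\xi>0$ so that the following hold in the $r$-WC setting.*

1. *The optimal moves at $s_0$ are exactly $X$ and $Y$.*
2. *If $S\subseteq X$, then $h(s_0+S)\ge(v+\frac54)(g-|S|)-cL$.*
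3. *If $S\subseteq Y$ contains $f$ jobs of type $a$, then $h(s_0+S)\le(v+\frac12)(g-|S|)+cL$.*
4. *If $j\in S\subseteq Y$, then $w_j+D_j(s_0+S)\le v+3$.*

The weights make each regular job almost indifferent between starting now and starting after the sinks. The choice of initial jobs is then governed mainly by two quadratic terms of order $1/N$. One comes from Lemma 1 and depends on the total workload started. The other comes from the weight difference between the sinks and depends on how many initial jobs survive until time $t^*$.

Replacing two $b$-jobs by one $a$-job leaves the second term unchanged and changes the workload by only $\epsilon$. The single decision about $x$ therefore reverses the best choice on every other free machine. Appendix F proves the proposition.

### 5.2 Nonexistence of an optimal work-conserving policy

**Theorem 2.** *For every integer $r\ge0$ there is $m_0(r)$ with the following property. For every $m\ge m_0(r)$, there is an instance on $m$ machines, with positive weights and at most seven distinct positive rates, in which every optimal IA policy almost surely leaves more than $r$ machines idle from time zero until the first completion, while jobs are waiting. In particular, every work-conserving policy is strictly suboptimal.*

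**Sketch of Proof.** We occupy all but $r+1$ of the free machines of $s_0$ with very short *blockers* of two speeds. By Items 2 and 3 of Proposition 1, slow blockers hurt $X$ more than $Y$. We adjust the weight of $x$ so that $Y$ is better now, but $X$ becomes better if one slow blocker completes. An $r$-WC policy must start a job and so commit to $Y$. In (3), its regret accumulates at rate $\Omega(n^{13}/\log n)$, whereas delaying the move costs only $O((r+1)n^{12})$ per unit time. Appendix E gives the full argument.

## 6 Conclusion and Future Work

Deliberate idleness is necessary for optimal nonpreemptive scheduling of exponential jobs, even without arrivals or precedence constraints. The number of machines that must idle is unbounded, although idling never helps on at most three machines.

Two quantitative questions remain. We do not determine the smallest $m\ge4$ for which idling can help. We also do not determine the largest possible ratio between the work-conserving and unrestricted optimal expected weighted completion times. Theorem 2 shows that this ratio can exceed one, by a very small amount in our instances. The bound of Jäger and Skutella (2018) shows that it is at most $4/3$.

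## A Appendix Overview

1. Appendix B discusses earlier work and the origin of the tools we use.
2. Appendix C verifies the Bellman recursion and proves Lemma 1.
3. Appendix D proves Theorem 1.
4. Appendix E derives Theorem 2 from Proposition 1.
5. Appendix F proves Proposition 1 and its supporting lemmas.

## B Additional Related Work

**Structure of optimal policies.** Kämke (1989) gives sufficient conditions for priority policies to be optimal for exponential jobs, including some weighted cases. The closest work to ours is Jagtenberg (2011), which considers exactly our model. We know that thesis only through its summary, so Theorem 1 may overlap with its special cases. Theorem 2 settles the general question that it leaves unanswered. The idling example of Choi et al. (2026) depends on future arrivals and on a terminal queue-length objective, neither of which is present here.

**Weighted shortest expected processing time.** The work-conserving rule that orders jobs by $w_j/p_j$ is analyzed by Weiss (1990) and Möhring et al. (1999). For exponential jobs, Jagtenberg et al. (2013) prove a lower bound of $1.243$ on its worst-case ratio, and Jäger and Skutella (2018) prove an upper bound of $4/3$. These bounds do not decide whether the best work-conserving policy is optimal.

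**Borrowed tools.** Splitting weights into nested classes of equal ratio $w_j/p_j$ is standard; see Jäger and Skutella (2018). Forcing blocker jobs to start through large weights also appears in Moseley et al. (2026). The simulation argument at the start of Appendix D follows the monotonicity proof of Choi et al. (2026).

## C Bellman and Workload Properties

### C.1 Verification of the recursion

**Lemma 2.** *The minimum $r$-WC cost from $s$ is $V(s)$. Almost surely, an optimal policy makes only starts that leave $V$ unchanged, and it has $h=0$ at almost every time.*

*Proof.* Consider a policy of finite cost, with state $s_t=(R_t,U_t)$. Its last start time has finite mean, and $V=h=0$ afterward. Completions change $V(s_t)$ at expected rate $-\sum_iD_i(s_t)=h(s_t)-w(U_t)$. Dynkin's formula gives

$$
\mathbb E\int_0^\infty w(U_t)\,dt=V(s)+\mathbb E\sum_{\text{starts }u\to u+j}\bigl(V(u+j)-V(u)\bigr)+\mathbb E\int_0^\infty h(s_t)\,dt .
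$$

The left side is the cost. Each term of the sum is nonnegative, and $h\ge0$ in every state where an $r$-WC policy may wait. Following minimizing moves makes both contributions zero. ∎

### C.2 Proof of Lemma 1

*Proof.* Let $\Phi(t)=\frac12\bigl(W_A(t)^2+\sum p_j^2\bigr)$, where the sum is over the unfinished jobs of $A$. A completion of $j$ lowers $\Phi$ by $p_jW_A(t-)$ and occurs at rate $1/p_j$ while $j$ runs. Hence

$$
\mathbb E\int_0^\infty W_A(t)k_A(t)\,dt=\Phi(0).
$$

Also, $\mathbb E\int_0^\infty W_A(t)\,dt=\sum_{j\in A}p_j(\mathbb ET_j+p_j)$. Subtracting $1/N$ times the first identity from the second gives (4).

For $1\le i\le N-1$, consider the period during which exactly $i$ jobs of $A$ are unfinished. Their total completion rate is at most $i/p_0$, so the period has expected length at least $p_0/i$. The integrand in (5) is at least $ip_0(1-i/N)$ throughout it. Summing $p_0^2(1-i/N)$ over $i$ proves (5). ∎

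## D Analysis of States with Few Running Jobs

### D.1 Proof of Theorem 1

*Proof.* In the IA setting, $h\ge0$ in every state. Also $D_k\ge0$ for every running job $k$. Indeed, a policy for the state without $k$ can simulate $k$ on an idle machine and otherwise copy a policy for the state with $k$.

We prove $D_i(s)<w(U)/2$ by induction on the number of unfinished jobs. Let $S$ be an optimal move at $s-i$. In each case below, we choose a state $u$ obtained from $s$ by starting jobs, and we put

$$
\delta=V(u)-V(u-i),\qquad \delta_k=V(u-k)-V(u-k-i)
$$

for $k$ in the set $R'$ of jobs other than $i$ that run in $u$. Each $u-k$ has a free machine and fewer unfinished jobs than $s$. Whenever $u$ has a waiting job, the induction hypothesis therefore gives

$$
\mu_i\delta_k<w(U)/2\qquad(k\in R'). \tag{6}
$$

*Case 1: $|R|+|S|\le m$.* If $S=U$, then $V(s)=V(s-i)=0$ and the claim holds. Otherwise let $u=s+S$. Since $V(u-i)=V(s-i)$ and $V(s)\le V(u)$, we have $D_i(s)\le\mu_i\delta$. The inequality $h(u)\ge0=h(u-i)$ reads

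$$
\mu_i\delta\le\sum_{k\in R'}\mu_k(\delta_k-\delta).
$$

If $\mu_i\delta\ge w(U)/2$, then the right side is nonpositive by (6), a contradiction.

*Case 2: $|R|+|S|=m+1$.* Since $|R|<m$, we have $|S|\ge2$. Let $z=s-i+S$, so that $h(z)=0$. For $j\in S$, put $\lambda_j=w_j+D_j(z)$. Then

$$
\sum_{j\in S}\lambda_j=w(U)-\sum_{k\in R\setminus\{i\}}D_k(z)\le w(U).
$$

Choose $j\in S$ with $\lambda_j\le w(U)/2$, and let $u=s+(S\setminus\{j\})$. The set $R'$ is nonempty. From $V(s-i)\le V(u-i)\le V(z)=V(s-i)$ we get $V(u-i)=V(z)$ and $D_i(s)\le\mu_i\delta$. Since $V(u-i-k)\le V(z-k)$,

$$
D_k(u)\ge\mu_k(\delta-\delta_k)+D_k(z)\qquad(k\in R').
$$

Substituting this into $h(u)\ge0$ and using $h(z)=0$ yields

$$
\mu_i\delta\le\lambda_j+\sum_{k\in R'}\mu_k(\delta_k-\delta).
$$

If $\mu_i\delta\ge w(U)/2$, the sum is strictly negative by (6). Then $\mu_i\delta<\lambda_j\le w(U)/2$, again a contradiction.

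This proves the bound on $D_i(s)$. It gives $h(s)>0$ when $|R|\le2$, and Lemma 2 completes the proof. ∎

## E Analysis of the Idling Instance

For a state $s$ with at least $k$ free machines, let $s^{(k)}$ be obtained by adding $k$ running blockers, each of mean $\beta$. The proof of Theorem 2 uses Proposition 1 and the following lemma.

**Lemma 3 (Short blockers).** *Let $r<m$, and let $s$ have at least $m+2$ unfinished jobs. As $\beta\to0$, for $k\ge1$,*

$$
V(s^{(k)})=V(s)+O(\beta),\qquad I(s^{(k)})=V(s^{(k-1)})+\frac\beta k\,h(s)+O(\beta^2).
$$

*The estimates are uniform over bounded sets of weights.*

### E.1 Proof of Theorem 2

*Proof.* Take the instance of Proposition 1. We work in the $r$-WC setting until the last step.

*Step 1: Comparing the effect of blockers on the two plans.* A *$k$-chain* is a sequence $S_k\subseteq\dots\subseteq S_0$ of sets of waiting jobs of $s_0$ with $g-r\le|S_i|+i\le g$ for every $i$. It records the jobs started as $k$ blockers complete one at a time. For $Z\in\{X,Y\}$, define

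$$
c_Z(k)=\min_{k\text{-chains with }S_0=Z}\ \sum_{i=1}^k\frac{h(s_0+S_i)}i,\qquad e(k)=c_X(k)-c_Y(k).
$$

Write $H_k=\sum_{i\le k}1/i$. Item 2 of Proposition 1 gives $c_X(k)\ge(v+\frac54)k-cLH_k$. For $k\le f-3$, let $S_i$ omit $i$ sinks from $Y$. Item 3 then gives $c_Y(k)\le(v+\frac12)k+cLH_k$.

Hence $e(f-3)\ge f/2$ for large $n$, while $e(0)=0$. There is therefore an index $1\le k\le f-3$ such that $\Delta:=e(k)-e(k-1)$ satisfies $k\Delta\ge f/(2H_f)$. Since $f=n^{13}$ and $v=O(n^{12})$, we may fix $n$ so large that

$$
\frac{k\Delta}2>(r+1)(v+3)\qquad\text{and}\qquad g-k>r+1. \tag{7}
$$

From now on $n$ and $k$ are fixed, and implied constants may depend on them.

*Step 2: Creating a reversal.* Let $\beta$ be small. The value $V(s_0+X)$ does not depend on $w_x$. The value $V(s_0+Y)$ is continuous and increasing in $w_x$, with slope bounded away from zero, because $x$ must wait for a completion. The two values are equal by Item 1. We can thus change $w_x$ by $O(\beta)$ so that

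$$
V(s_0+Y)-V(s_0+X)=\beta\,\frac{e(k)+e(k-1)}2. \tag{8}
$$

Each value is a minimum of finitely many linear functions of the weights, so all values and slacks change by $O(\beta)$. We keep $c_Z$ and $e$ at their unperturbed values.

Let $k'\in\{k-1,k\}$ and $|S|\le g-k'$. Iterating (1) and Lemma 3 gives

$$
V\bigl((s_0+S)^{(k')}\bigr)=\min_{k'\text{-chains with }S\subseteq S_{k'}}\Bigl\{I(s_0+S_0)+\beta\sum_{i=1}^{k'}\frac{h(s_0+S_i)}i\Bigr\}+O(\beta^2).
$$

By Item 1, chains with $S_0\notin\{X,Y\}$ exceed $V(s_0)$ by an amount bounded away from zero as $\beta\to0$. Consequently,

$$
V(s_0^{(k')})=\min_{Z\in\{X,Y\}}\bigl\{V(s_0+Z)+\beta c_Z(k')\bigr\}+O(\beta^2).
$$

A nonempty subset of one plan is not contained in the other. Combining these formulas with (8), we obtain

$$
V\bigl((s_0+S)^{(k)}\bigr)-V(s_0^{(k)})\ge\frac{\beta\Delta}2-O(\beta^2)\qquad\text{if }S\not\subseteq Y, \tag{9}
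$$

$$
V\bigl((s_0+S)^{(k-1)}\bigr)-V(s_0^{(k-1)})\ge\frac{\beta\Delta}2-O(\beta^2)\qquad\text{if }\varnothing\ne S\subseteq Y. \tag{10}
$$

*Step 3: Forcing a commitment.* Call these $k$ blockers *slow*. Add $g-k-r-1$ running *fast* blockers of mean $\beta'$ to $s_0^{(k)}$. The resulting state $\hat s$ has exactly $r+1$ free machines, so every move at $\hat s$ has between $1$ and $r+1$ jobs.

Keep $\beta$ fixed and small. Let $\beta'\to0$ along a sequence on which the same move $S$ is optimal at $\hat s$. Lemma 3, applied to the fast blockers, turns the equality $V(\hat s+S)=V(\hat s)$ into $V((s_0+S)^{(k)})=V(s_0^{(k)})$. Thus $S\subseteq Y$ by (9).

Apply (3) to $\hat s$ and $S$, keeping only the slow blockers in the second sum. Their total rate is $k/\beta$. By Item 4 of Proposition 1, Lemma 3, and (10),

$$
\limsup_{\beta'\to0}h(\hat s)\le(r+1)(v+3)-\frac{k\Delta}2+O(\beta)
$$

along this sequence. By (7), choosing first $\beta$ and then $\beta'$ small gives $h(\hat s)<0$.

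*Step 4: Obtaining an instance with positive rates.* Put $m_0(r)=2N+g$. If there are more machines, occupy each additional one with a running sink, which changes no value. Now give all sinks a common small positive rate. By continuity, $h(\hat s)<0$ still holds, so $V_{\rm IA}(\hat s)<V_r(\hat s)$. The rates are those of the clocks, the three regular types, the sinks, and the two kinds of blockers.

Among states formed from these jobs with $V_{\rm IA}<V_r$, choose $s=(R,U)$ with the fewest unfinished jobs. The two value functions agree after any further completion. Hence every $r$-WC move at $s$ has IA value at least $V_r(s)>V_{\rm IA}(s)$. Every optimal IA move at $s$ therefore leaves jobs waiting and more than $r$ machines idle.

Finally, take the instance with job set $R\cup U$ and all machines free. Give each job of $R$ a weight $\omega>\mu(R\cup U)V_{\rm IA}(s)$. A move that omits a job of $R$ costs at least $\omega/\mu(R\cup U)>V_{\rm IA}(s)$. Thus the optimal initial moves are exactly $R\cup S$, with $S$ an optimal IA move at $s$.

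By Lemma 2, at almost every time before the first completion, the jobs started by an optimal policy form an optimal initial move. The set of started jobs only grows, so more than $r$ machines are idle throughout this period. ∎

### E.2 Proof of Lemma 3

*Proof.* By (1), all values are bounded uniformly for $\beta\le1$. For $s=(R,U)$, the same recursion gives

$$
I(s^{(k)})=V(s^{(k-1)})+\frac{w(U)-\sum_{i\in R}\mu_i\bigl[V(s^{(k-1)})-V((s-i)^{(k)})\bigr]}{k/\beta+\mu(R)}. \tag{11}
$$

The fraction is $O(\beta)$. We prove the first estimate by induction on $k$ for all states with more than $m$ unfinished jobs. Equation (11) and the induction hypothesis give

$$
V(s^{(k)})=\min_{S\text{ a move at }s^{(k)}}V(s+S)+O(\beta).
$$

Every term is at least $V(s)$. Let $S^*$ be an optimal move at $s$, and delete $\min\{k,|S^*|\}$ of its jobs. The result is a move $S$ at $s^{(k)}$ with $V(s+S)=V(s)$. This proves the first estimate. Applying it to $s$ and to each $s-i$ shows that the numerator in (11) is $h(s)+O(\beta)$, which proves the second. ∎

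## F Analysis of the Base Instance

Throughout this appendix, $n\to\infty$. The notation $\widetilde O$ hides fixed powers of $n$, and *negligible* means smaller than every fixed power of $1/N$. Vectors are indexed by $(x,a,b)$. For a count vector $z\in\mathcal Z:=\{0,1\}\times\mathbb Z_{\ge0}^2$, let $|z|$ be the sum of its coordinates. Put

$$
p=(p_x,p_a,p_b),\qquad p'=(p_x,p_a,0),\qquad q_j=e^{-t^*/p_j},\qquad \alpha_j=w_j-\frac{q_j}2,\qquad K=\frac{NL}{2\ell^*}.
$$

The choice of $t^*$ gives $q_a=2q_b$ exactly. Moreover, $q_b=\frac14+O(n^{-6})$, $q_x=1-O(n^{-8})$, and $K=(\frac14+o(1))L$. The count vectors of the regular jobs in the two plans are $z^X=(1,0,2f-4)$ and $z^Y=(0,f,0)$.

**The clock process.** The number $\ell(t)$ of running clocks does not depend on the policy. It drops from $\ell$ to $\ell-1$ at rate $\ell/L$. Let $\sigma^*$ be the first time with $\ell(t)\le\ell^*$, and let $\sigma$ be the first time with $\ell(t)=N-1$. A subscript on $\mathbb E$ or $\mathbb P$ gives the initial number of clocks. Put $\tau=\mathbb E_{2N}\sigma=(\ln2+o(1))L$.

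For $2N-n^{14}\le\ell\le2N$, the time $\sigma^*$ is a sum of independent exponentials with mean $t^*+\widetilde O(1/N)$ and variance $\widetilde O(1/N)$. Therefore

$$
\mathbb E_\ell|\sigma^*-t^*|=\widetilde O(N^{-1/2}). \tag{12}
$$

For $3N/2\le\ell\le2N$ and a regular job $j$, we have

$$
\mathbb P_\ell(P_j>\sigma)=\prod_{i=N}^{\ell}\Bigl(1+\frac L{ip_j}\Bigr)^{-1}\le\Bigl(1+\frac{n^2}{2N}\Bigr)^{-N/2}, \tag{13}
$$

which is negligible.

**Prices.** Class 1 consists of the clocks and all regular jobs. Class 2 omits the $b$-jobs. If no regular job completes by $\sigma$, their workloads at that time are

$$
\overline W_2=(N-1)L+p_x+Mp_a,\qquad \overline W_1=\overline W_2+M.
$$

For each regular type, define

$$
\pi_j=p_j\Bigl[\frac{\overline W_1}N-\Bigl(1-\frac1{2N}\Bigr)p_j\Bigr]+\eta p'_j\Bigl[\frac{\overline W_2}N-\Bigl(1-\frac1{2N}\Bigr)p_j\Bigr],
$$

$$
G_j(\ell)=\Bigl(v-\frac{\pi_j}{p_j}\Bigr)\mathbb E_\ell[P_j\wedge\sigma]+\frac12\mathbb E_\ell[P_j\wedge\sigma^*]-w_j\mathbb E_\ell\sigma .
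$$

The number $\pi_j$ will be the price of leaving $j$ unfinished at $\sigma$. The number $G_j(\ell)$ will be the net cost of starting it when $\ell$ clocks remain. Interactions between jobs will be described by

$$
Q(z)=\frac12(p\cdot z)^2+\frac\eta2(p'\cdot z)^2+\frac K2\Bigl[(q\cdot z)^2+\sum_jz_jq_j(2-q_j)\Bigr].
$$

**Choice of weights.** Set $\bar p=2f+p_x/2$ and $\bar q=fq_a$, and define

$$
F(z)=\frac12(p\cdot z-\bar p)^2+\frac K2(q\cdot z-\bar q)^2+\frac\eta2(p'\cdot z)^2+\theta z_x .
$$

We require

$$
NG_j(2N)=-\bar pp_j-K\bar qq_j-\frac K2q_j(2-q_j)+\theta\mathbf 1\{j=x\}\qquad(j=x,a,b). \tag{14}
$$

These equations are equivalent to

$$
N\,G(2N)\cdot z+Q(z)=F(z)-F(0)\qquad\text{for all }z. \tag{15}
$$

The equations for $b$ and $a$ will determine $v$ and $\eta$ independently of $\theta$. Let $\theta_0$ be the value for which $F(z^X)=F(z^Y)$. The following three lemmas hold uniformly for $|\theta-\theta_0|\le1$.

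**Lemma 4 (Weights and net costs).** *Equations (14) have a solution in which $v$ and $\eta$ do not depend on $\theta$, $\xi$ is affine in $\theta$, and*

$$
v=\frac{\overline W_1}N+\tau-\frac{11}8+o(1),\qquad \eta=\Bigl(\frac7{16}+o(1)\Bigr)n^{-12},\qquad 0<\xi=\Theta(n^6).
$$

*Moreover, $|\theta|=O(n^{16})$ and $v\ge(\overline W_1+\eta\overline W_2)/N$. For every regular type $j$:*

1. *$G_j(\ell-1)-G_j(\ell)\ge L/(6N)$ for $3N/2\le\ell\le2N$.*
2. *$G_j(\ell)\ge0$ for $N\le\ell\le2N-n^{14}$.*
3. *$N\bigl(G_j(2N-1)-G_j(2N)\bigr)=\frac L2\alpha_j+\widetilde O(N^{-1/2})$.*

**Lemma 5 (Two isolated minimizers).** *For every $z\in\mathcal Z\setminus\{z^X,z^Y\}$,*

$$
F(z)\ge\min\{F(z^X),F(z^Y)\}+n^2/3 .
$$

**Lemma 6 (Value expansion).** *Let $w_{\rm tot}$ be the total weight of the regular jobs. There are numbers $C_0,C_1$ with*

$$
\frac{2N}L(C_0-C_1)=w_{\rm tot}+vN+\frac{2N-\ell^*}2 \tag{16}
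$$

*such that the following hold. Let $s=s_0+S$, let $y$ count the regular jobs in $S$, and let $s^-$ be obtained from $s$ by one clock completion. Then*

$$
N(V(s)-C_0)\ge\min_{z\in\mathcal Z,\ z\ge y}\bigl\{F(z)+\mathbf 1\{|z-y|>g-|S|\}\bigr\}-o(1), \tag{17}
$$

$$
N(V(s^-)-C_1)\ge\min_{z\in\mathcal Z}\Bigl\{F(z)+\frac L2\alpha\cdot z\Bigr\}-o(1). \tag{18}
$$

*If $S\subseteq Z$ for some $Z\in\{X,Y\}$, then also*

$$
N(V(s)-C_0)\le F(z^Z)+o(1),\qquad N(V(s^-)-C_1)\le F(z^Z)+\frac L2\alpha\cdot z^Z+o(1), \tag{19}
$$

$$
D_j(s)=v+\frac{1-q_j}2+\widetilde O(N^{-1/2})\qquad\text{for each regular }j\in S. \tag{20}
$$

We first deduce the proposition and then prove the lemmas.

### F.1 Proof of Proposition 1

*Proof.* Lemma 4 gives $v=(3+o(1))n^{12}$. By (17), (19), and Lemma 5,

$$
N\bigl(V(s_0+X)-V(s_0+Y)\bigr)=\theta-\theta_0+o(1).
$$

The left side is continuous in $\theta$. We may therefore fix $\theta=\theta_0+o(1)$ so that $V(s_0+X)=V(s_0+Y)$. Let $F_*=\min_{\mathcal Z}F$, which is $O(n^{16})$. Both $F(z^X)$ and $F(z^Y)$ equal $F_*+o(1)$. For every $S$ contained in $X$ or $Y$, including $S=\varnothing$, it follows that

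$$
N(V(s_0+S)-C_0)=F_*+o(1). \tag{21}
$$

We next compute the slack at $s=s_0+S$ for such a set. Put $\kappa=\bar p-\bar q/2$, so that

$$
\alpha\cdot z-\kappa=(p\cdot z-\bar p)-\tfrac12(q\cdot z-\bar q)+\eta\,p'\cdot z+\xi z_x .
$$

This expression is $O(n^8)$ at $z^X$ and $z^Y$. For every $z\in\mathcal Z$, completing two squares gives

$$
F(z)+\frac L2(\alpha\cdot z-\kappa)\ge-\frac{L^2}8-\frac{L^2}{32K}-|\theta|=-O(L^2).
$$

Hence (18) and (19) imply $N(V(s^-)-C_1)=L\kappa/2+O(L^2)$. By (16) and (21), the clocks contribute

$$
\frac{2N}L\bigl(V(s)-V(s^-)\bigr)=w_{\rm tot}+vN+\frac{2N-\ell^*}2-\kappa+O(L)
$$

to the sum in (2). By (20), the running regular jobs contribute $(v+\frac12)|y|-\frac12q\cdot y+o(1)$. Running sinks contribute zero.

Let $i=g-|S|$ be the number of free machines. The waiting weight is

$$
w_{\rm tot}-w\cdot y+v(N+|y|+i)+\tfrac12(2N+|y|+i-\ell^*).
$$

Subtracting the contributions above yields

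$$
h(s_0+S)=(v+\tfrac12)i+\alpha\cdot(z^Z-y)+O(L)\qquad(S\subseteq Z\in\{X,Y\}). \tag{22}
$$

Every $\alpha_j$ is at least $3/4$ for large $n$. For $Z=X$ we have $|z^X-y|=i$, which proves Item 2. Taking $y=z^Y$ proves Item 3. Item 4 follows from (20) for type $a$, and from $D_j=0$ for sinks.

It remains to prove Item 1. Let $S$ be an optimal move, so $V(s_0+S)=V(s_0)$. By (17), (21), and Lemma 5, there is $z\in\{z^X,z^Y\}$ with $y\le z$ and $|z-y|\le g-|S|$. The last inequality says that $S$ has at most $g-|z|$ sinks.

The move $S$ contains no light sink. Otherwise, some heavy sink would still be waiting, since $m-\ell^*>g$, and exchanging the roles of the two sinks would strictly lower the cost. Thus $S\subseteq X$ or $S\subseteq Y$.

Since $v/L\to\infty$, equation (22) gives $h(s_0+S)>0$ unless $|S|=g$. Hence $S\in\{X,Y\}$. Both moves are optimal because their values are equal. ∎

### F.2 Proof of Lemma 4

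*Proof.* For a time $\zeta$ independent of $P_j$, we have $\mathbb E[P_j\wedge\zeta]=p_j\mathbb P(P_j\le\zeta)$. By (12) and (13),

$$
\frac{G_j(2N)}{p_j}=\Bigl(v-\frac{\pi_j}{p_j}\Bigr)(1-\delta_j)+\frac{1-q_j}2-\frac{w_j}{p_j}\tau+\widetilde O(N^{-1/2}), \tag{23}
$$

where $\delta_j$ is negligible. Neither $\delta_j$ nor the error term depends on the weights. We solve (14) in the order $b,a,x$.

For $b$, the equation is affine in $v$ and gives $v-\pi_b=\tau-\frac38+o(1)$. Since $\pi_b=\overline W_1/N-1+o(1)$, this is the stated formula for $v$.

For $a$, expression (23) is affine in $\eta$. Its constant term is $-\frac{11}8+2+\frac14+o(1)=\frac78+o(1)$, and its slope is $-(2+o(1))n^{12}$. This gives the formula for $\eta$. The definition of $F$ now gives $|\theta_0|=O(n^{16})$, so the right side of (14) is $O(n^{23})$ for all three types.

For $x$, expression (23) equals $p_x+O(1)-\xi\tau/p_x$. Thus $\xi=(1+o(1))p_x^2/\tau=\Theta(n^6)$, and $\xi$ is affine in $\theta$.

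These formulas give $v-(\overline W_1+\eta\overline W_2)/N=\tau-O(1)>0$. In particular, $v>\pi_j/p_j$ for every $j$.

Conditioning on the first clock or job completion gives, for $N\le\ell\le2N$,

$$
\frac\ell L\bigl(G_j(\ell-1)-G_j(\ell)\bigr)=w_j-\frac12\mathbf 1\{\ell>\ell^*\}\,\mathbb P_\ell(P_j>\sigma^*)-\Bigl(v-\frac{\pi_j}{p_j}\Bigr)\mathbb P_\ell(P_j>\sigma), \tag{24}
$$

where $G_j(N-1)=0$. Item 3 follows from (12) and (13). For $\ell\ge3N/2$, the right side is at least $1/3$, because $w_j\ge1$ and the last term is negligible. This proves Item 1.

Since $|G_j(2N)|=O(n^{23}/N)$ and $n^{14}L=n^{24}$, Item 1 gives $G_j(\ell)\ge0$ for $3N/2\le\ell\le2N-n^{14}$. For $\ell\le3N/2<\ell^*$, the right side of (24) is nondecreasing in $\ell$. Thus $G_j$ first increases and then decreases on $[N-1,3N/2]$, where either part may be empty. It is nonnegative at both endpoints, which proves Item 2. ∎

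### F.3 Proof of Lemma 5

*Proof.* For $z\in\mathcal Z$, define the integer $u=4z_x+2z_a+z_b-2f$. Then

$$
q\cdot z-\bar q=q_bu+(q_x-4q_b)z_x,\qquad p\cdot z-\bar p=u+\epsilon z_a-\frac{p_x}2+(p_x-4)z_x,
$$

and $q_x-4q_b=O(n^{-6})$.

Suppose first that $u=0$. For fixed $z_x$, the feasible points are indexed by $0\le z_a\le f-2z_x$, and the second term of $F$ is constant.

- If $z_x=1$, increasing $z_a$ by one increases $F$ by at least $\epsilon(p_x/2-4)\ge n^2/3$. The minimizer is $z^X$.
- If $z_x=0$, increasing $z_a$ by one lowers the first term by at least $\epsilon(p_x/2-\epsilon f)=(\frac12-o(1))n^2$. It raises the third term by at most $\eta p_a^2f=O(n)$. Hence $F$ decreases by at least $n^2/3$, and the minimizer is $z^Y$.

Now suppose that $u\ne0$. Let $z'$ be the point with $u=0$, $z'_x=z_x$, and $z'_a=\min\{z_a,f-2z_x\}$. Since $z_b\ge0$, we have $0\le z_a-z'_a\le|u|/2$. Also $|p\cdot z'-\bar p|\le p_x$ and $|p\cdot(z-z')|\le2|u|$.

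Passing from $z'$ to $z$ therefore lowers the first term of $F$ by at most $2p_x|u|$. It raises the second term by at least $Ku^2/40$, and it does not lower the other terms. Since $K=\Theta(n^{10})$ and $p_x=n^8$, we get $F(z)\ge F(z')+n^2$ for large $n$. ∎

### F.4 Proof of Lemma 6

*Proof.* We consider the initial states $s$, $s^-$, and $s-j$ for a regular job $j\in S$. Let $\ell\in\{2N,2N-1\}$ be the initial number of clocks. The lower bounds will hold for every IA policy of finite cost.

The upper bounds use the work-conserving *list policy*, which starts jobs in the order heavy sinks, light sinks, $x$, type $a$, type $b$. We apply it only from states in which no light sink and at most $g$ regular jobs have been started.

Let $\nu(t)$ be the number of running regular jobs. Let $d\in\mathcal Z$ count the regular jobs completed by time $\sigma$, including one completed before the initial state.

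*Step 1: The cost after $\sigma$.* At most $m-\ell(t)-\nu(t)$ sinks have started by time $t$. Hence

$$
\#\{\text{waiting sinks}\}\ge(\ell(t)+\nu(t)-N)^+,\qquad
\#\{\text{waiting heavy sinks}\}\ge(\ell(t)+\nu(t)-\ell^*)^+. \tag{25}
$$

Every regular job has weight $w_j=p_j+\eta p'_j+\xi\mathbf 1\{j=x\}$. Discard the nonnegative cost due to $\xi$ after $\sigma$. At time $\sigma$, apply Lemma 1 to the unfinished jobs of Class 1 with $p_0=p_b$, and to those of Class 2 with $p_0=p_a$. Each set contains $N-1$ clocks. Add the two identities with coefficients $1$ and $\eta$.

The negative parts of the integrands in (4) total at most

$$
\frac{\overline W_1+\eta\overline W_2}N\,(\ell(t)+\nu(t)-N)^+ .
$$

By Lemma 4 and (25), this is at most the weight of the waiting sinks. Bounding the positive parts by (5) and expanding the squares, we find that the conditional expected cost after $\sigma$ is at least

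$$
\Psi_0-\pi\cdot d+\frac{(p\cdot d)^2+\eta(p'\cdot d)^2}{2N}, \tag{26}
$$

where the constant $\Psi_0$ depends on neither the policy nor the initial state.

We claim that the list policy attains (26) in expectation, up to a negligible error. Before $\sigma$ it starts only sinks, and both inequalities in (25) are equalities. By (13), except with negligible probability, all initially running regular jobs finish before $\sigma$. No sink is then waiting at $\sigma$. If $x$ is waiting, it starts at $\sigma$, so the discarded cost is zero.

On this event, the number of running jobs in each class is thereafter the minimum of $N$ and its number of unfinished jobs. So (5) is tight for that class if only jobs of mean $p_0$ remain when this number reaches $N-1$.

To check this condition, consider the first start of a job of mean $p_0$ at or after $\sigma$. At that moment, every longer unfinished job of the class is running, and at least $M/2$ jobs of mean $p_0$ remain. During the next $n^{12}/4$ time units, the number of completions is dominated by a Poisson variable of mean $M/4$. It reaches $M/2-N$ with negligible probability. The probability that some longer job survives this interval is at most $Ne^{-n^2/4}$, which is also negligible.

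In every state, the remaining expected cost of the list policy and all terms in (4) and (26) are bounded by a fixed power of $N$. The exceptional events therefore contribute a negligible amount. This proves the claim.

*Step 2: The cost before $\sigma$.* For $t<\sigma$, inequality (25) bounds the weight of the waiting sinks from below by

$$
v(\ell(t)-N)+\tfrac12(\ell(t)-\ell^*)^++\nu(t)\bigl(v+\tfrac12\mathbf 1\{t<\sigma^*\}\bigr)+\tfrac12(\ell(t)+\nu(t)-\ell^*)^+\mathbf 1\{t\ge\sigma^*\}.
$$

Charge the third term to the running regular jobs. Write the waiting cost of each regular job before $\sigma$ as $w_j\sigma-w_j(\sigma-T_j)^+$. Also assign to it the credit $-\pi_j$ from (26) if it completes by $\sigma$.

Suppose that the job starts at $T_j<\sigma$. Conditional on the history at $T_j$, its processing time is independent of the remaining clock process. Its charges and credits other than $w_j\sigma$ therefore have conditional mean $G_j(\ell(T_j))$. By memorylessness, this includes initially running jobs. Define

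$$
C(\ell)=\Psi_0+\mathbb E_\ell\int_0^\sigma\Bigl[w_{\rm tot}+v(\ell(t)-N)+\tfrac12(\ell(t)-\ell^*)^+\Bigr]dt,
$$

$$
\Gamma=\frac12\int_{\sigma^*}^\sigma(\ell(t)+\nu(t)-\ell^*)^+dt+\frac{(p\cdot d)^2+\eta(p'\cdot d)^2}{2N}.
$$

For the initial states $s$ and $s^-$, we have shown that

$$
\text{cost}\ \ge\ C(\ell)+\mathbb E\sum_{j\text{ regular}:\ T_j<\sigma}G_j(\ell(T_j))+\mathbb E\Gamma . \tag{27}
$$

For the initial state $s-j$, the term of the completed job is replaced by $-w_j\tau-\pi_j$. In each case, the list policy attains equality up to a negligible error.

Set $C_0=C(2N)-F(0)/N$ and $C_1=C(2N-1)-F(0)/N$. Conditioning on the first clock completion proves (16).

*Step 3: The interaction term.* Put $k_0=g+n^{14}$. Consider a stopping time at which at least $2N-n^{14}$ clocks remain. Let $\mathcal E$ be a set of at most $k_0$ regular jobs running at that time, determined by the history, with count vector $z$. Let $\Gamma_{\mathcal E}\le\Gamma$ be obtained by counting only jobs of $\mathcal E$ in $\nu(t)$ and $d$. We show that

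$$
\mathbb E[\Gamma_{\mathcal E}\mid\text{history}]=\frac{Q(z)}N+\widetilde O(N^{-3/2}). \tag{28}
$$

Measure time from the stopping time. The residual processing times in $\mathcal E$ are independent exponentials, independent of the clocks. By (13), all of them end before $\sigma$ except with negligible probability. This gives the first two terms of $Q(z)/N$.

Let $\nu^*$ be the number of jobs of $\mathcal E$ that survive until $\sigma^*$. Given $\sigma^*$, they survive independently with probabilities $e^{-\sigma^*/p_j}$. These are $1$-Lipschitz functions of $\sigma^*$, so (12) gives

$$
\mathbb E[\nu^*(\nu^*+1)]=(q\cdot z)^2+\sum_jz_jq_j(2-q_j)+\widetilde O(N^{-1/2}).
$$

The integrand in $\Gamma_{\mathcal E}$ vanishes after $k_0$ further clock completions. These take a time $\zeta$ with $\mathbb E\zeta^2=\widetilde O(N^{-2})$. Given the clock process, some job of $\mathcal E$ completes during this interval with probability at most $k_0\zeta$. Replacing $\nu(t)$ by $\nu^*$ therefore changes the expected integral by at most $k_0^2\,\mathbb E\zeta^2$. After this replacement, the integral term has mean

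$$
\frac12\,\mathbb E\sum_{i=0}^{\nu^*-1}(\nu^*-i)\frac L{\ell^*-i}=\frac K{2N}\,\mathbb E[\nu^*(\nu^*+1)]+\widetilde O(N^{-2}).
$$

This proves (28).

*Step 4: Upper bounds.* If $S\subseteq Z$, start the rest of $Z$ and then follow the list policy. By (27) and (28), its cost from $s$ or $s^-$ is

$$
C(\ell)+G(\ell)\cdot z^Z+\frac{Q(z^Z)}N+\widetilde O(N^{-3/2}).
$$

Equation (15) and Item 3 of Lemma 4 give (19).

*Step 5: Lower bounds.* Fix any policy from $s$ or $s^-$. Let $\sigma_1$ be the time at which the number of clocks reaches $2N-n^{14}$. By Item 2 of Lemma 4, jobs started in $[\sigma_1,\sigma)$ make nonnegative contributions to the sum in (27).

Before $\sigma_1$, at most $k_0$ regular jobs run at once, each at rate at most one. The expected number of regular completions before $\sigma_1$ is therefore at most $k_0\mathbb E\sigma_1=\widetilde O(1/N)$.

Let $\mathcal E$ consist of the first $k_0$ regular jobs started before $\sigma_1$, or all of them if there are fewer. The initially running jobs come first. Let $z\ge y$ be the count vector of $\mathcal E$. The number of other regular jobs started before $\sigma_1$ is at most the number of regular completions in that period. Each has net cost at least $G_j(2N)\ge-\widetilde O(1/N)$, so their total expected contribution is at least $-\widetilde O(N^{-2})$.

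With probability $1-\widetilde O(1/N)$, no regular job completes before $\sigma_1$. On this event, (28) applies to $\mathcal E$ at time $\sigma_1$. On its complement, we use $\Gamma\ge0$ and $Q(z)=\widetilde O(1)$. It follows that

$$
\text{cost}\ \ge\ C(\ell)+\mathbb E\Bigl[\sum_{j\in\mathcal E}G_j(\ell(T_j))+\frac{Q(z)}N\Bigr]-\widetilde O(N^{-3/2}).
$$

Item 1 of Lemma 4 gives $G_j(\ell(T_j))\ge G_j(\ell)$ for $j\in\mathcal E$. For $\ell=2N-1$, equation (15) and Item 3 of Lemma 4 now prove (18).

For $\ell=2N$, suppose that $|z-y|>g-|S|$ and that no regular job completes before $\sigma_1$. Then some job of $\mathcal E$ starts after a clock completion, because only $g-|S|$ machines were initially free. That job contributes an additional $L/(6N)\ge1/N$. Together with (15), this proves (17).

*Step 6: Completion of a regular job.* Let $j\in S\subseteq Z$ be regular. From $s-j$, the argument of Step 5 bounds the expected sum of the other jobs' net costs below by $-\widetilde O(1/N)$, and $\Gamma\ge0$. Under the list policy, both this sum and $\mathbb E\Gamma$ are $\widetilde O(1/N)$, by (14), Step 3, and $|d|\le g$. Hence

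$$
V(s-j)=C(2N)-w_j\tau-\pi_j+\widetilde O(1/N).
$$

In the same way, $V(s)=C(2N)+\widetilde O(1/N)$. Finally, (14) and (23) give

$$
\frac{w_j\tau+\pi_j}{p_j}=v+\frac{1-q_j}2+\widetilde O(N^{-1/2}),
$$

which proves (20). ∎
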